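# Sharp Contraction of Softmax Gradient Flows at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that composes skills through gating needs its gate to settle quickly and to forget its initialization. Rossi, Centorrino, Bullo and Russo model gating by a softmax gradient flow. Their main theorem asserts that, for every smooth convex objective, this flow contracts Euclidean distances at rate $1/\tau$. We show that the assertion is false and replace it with sharp results valid at every temperature. First, we give a closed-form Riemannian metric in which the flow does contract at rate $1/\tau$. We then prove that, in any norm and dimension, the distance between two trajectories is multiplied by at most $(e^{\kappa}+\frac12\sqrt{\kappa t/\tau})e^{-t/\tau}$, where $\kappa$ is the ratio of smoothness to temperature. A term exponential in $\kappa$ is unavoidable, and the coefficient $\frac12$ is exact. Finally, for the free energy objective of policy composition, the exponential term disappears. Composed policies approach each other, and the optimal policy, according to sharp bounds that do not depend on the temperature or the task.

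## Introduction

Natural and artificial agents often act by mixing a few reusable policies. When a recurrent circuit computes the mixing weights, its reliability depends on how it treats perturbations. Convergence says that each trajectory eventually reaches the optimum. Contraction [2, 3] also bounds the separation of any two trajectories in proportion to their initial separation.

Rossi et al. [1] derive the mixing weights from an entropy-regularized free energy. They compute them with a dynamics called GateFlow, an instance of the *softmax gradient flow*. Their Theorem 1 states that every such flow with a smooth convex objective is contracting in the Euclidean norm at rate $1/\tau$, where $\tau$ is the time constant.

The same equation is known as the logit dynamics in game theory and as entropic fictitious play in mean-field optimization. One line of work compares a trajectory with the optimum. Hofbauer and Sandholm [4] give a global Lyapunov function, and Chen, Ren and Wang [5] show that the objective gap is $O(e^{-t/\tau})$. Lascu, Majka and Szpruch [6] obtain this order for the squared total variation distance, also in min-max problems, which means rate $1/(2\tau)$ for the distance itself.

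A second line of work proves contraction under additional restrictions. Cianfanelli and Como [7] treat high temperatures and monotone separable games. Lascu and Majka [8] treat high temperatures in the mean-field setting. For affine payoffs, Wang [9] obtains the rate $(1-\kappa/2)/\tau$ when $\kappa<2$. These high-temperature results do not need convexity. For firing-rate networks with quadratic energies, Centorrino et al. [10] use constant weighted norms. Converse theorems [11] supply a contraction metric for any exponentially stable equilibrium of a smooth system, but without a closed form or constants uniform in the objective.

To our knowledge, [1] is the only work that claims an explicit contraction estimate for all smooth convex objectives at all temperatures. That claim fails, already for GateFlow with three primitives and two actions. Here we determine what holds in its place. We recover the full rate $1/\tau$ under the hypotheses of [1], identify the worst transient amplification, and show that GateFlow behaves much better than the worst case.

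## Set-up

Let $\Delta_n$ be the probability simplex, $\mathcal H$ the entropy, $F$ a convex objective and $\varepsilon>0$ the temperature. The softmax gradient flow is

$$\tau\dot x=-x+s(x),\qquad s(x):=\operatorname{softmax}\big(-\varepsilon^{-1}\nabla F(x)\big).\tag{1}$$

The simplex is forward invariant, and the unique equilibrium $x^*$ minimizes $F-\varepsilon\mathcal H$ on it [1, Supplementary Lemmas 5 and 6]. These two facts do not depend on the contraction claim.

Fix a norm $\|\cdot\|$ and let $D$ be the diameter of $\Delta_n$. If $F$ is $L$-smooth in this norm, with $L>0$, we set

$$\kappa:=\frac{LD^2}{2\varepsilon}.$$

For the Euclidean norm, $\kappa=L/\varepsilon$.

In policy composition, the state is a weight vector $w$ and the primitives $\pi^1,\dots,\pi^n$ are densities on an action space $\mathcal U$. Write $p_w=\sum_i w_i\pi^i$. GateFlow is Eq. (1) with

$$F(w)=\int_{\mathcal U}p_w\ln p_w+c^\top w,\tag{2}$$

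where $c_i\in\mathbb R$ is the expected task cost of primitive $i$. As in [1], we assume $0<\pi_{\min}\le\pi^i\le\pi_{\max}<\infty$. Integrals are sums when $\mathcal U$ is finite.

## Results

Formal statements and complete proofs are in the Supplementary Information.

### Euclidean Contraction Fails

The proof in [1] uses its Supplementary Lemma 7, according to which $AB+BA\preceq0$ whenever $A\preceq0$ and $B\succeq0$. This is false for $A=-\operatorname{diag}(1,0)$ and $B$ the all-ones matrix.

The conclusion fails as well. For every temperature, Example 1 gives a GateFlow instance that violates the convergence bound in Eq. (6) of [1]. For $\varepsilon<1/187$, the Euclidean distance to the optimum initially increases along some of its trajectories.

### The Softmax Gradient Flow Contracts at the Full Rate

For every smooth convex $F$, the flow contracts at rate $1/\tau$ in the metric

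$$M(x)=\exp\Big(\sqrt{2\kappa\,D_{\rm KL}(x\,\|\,s(x))}\Big)\operatorname{diag}(s(x))^{-1}.\tag{3}$$

Linear objectives show that no larger rate is possible. In the original norm, any two trajectories satisfy

$$\|x(t)-y(t)\|\le\Big(e^{\kappa}+\tfrac12\sqrt{\kappa t/\tau}\Big)e^{-t/\tau}\|x(0)-y(0)\|.\tag{4}$$

These two statements form Theorem 1. Theorem 2 shows that Eq. (4) is sharp, apart from the constant multiplying $\kappa$ in the exponent. In particular, no fixed norm makes all these flows nonexpansive. Even a metric adapted to $F$ must, in the worst case, distort Euclidean distances by a factor exponential in $\kappa$.

### GateFlow Contracts in the Geometry of Policies

For the objective in Eq. (2), the term $e^\kappa$ disappears (Theorem 3). The Hellinger distance between two composed policies is multiplied by at most $\frac\pi2e^{-t/(2\tau)}$. With finitely many actions, it decays at the full rate $1/\tau$ with a prefactor of optimal order $\pi_{\min}^{-1/2}$. Moreover, from every initial condition,

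$$\int_{\mathcal U}\sqrt{p_{w(t)}\,p_{w^*}}\ \ge\ \sqrt{1-e^{-t/\tau}}.\tag{5}$$

This bound involves no parameter of the problem other than $\tau$, and it cannot be improved.

We also establish two properties that [1] deduced from Euclidean contraction (Corollary 1). GateFlow entrains to periodic costs, and its Euler discretization is contracting. The admissible step has order $\tau/\kappa$ for large $\kappa$, compared with the order $\tau/\kappa^2$ stated in [1].

## Discussion

The rate proposed in [1] is correct once distances are measured in a suitable metric. Convexity alone still permits exponentially large transients. For GateFlow, these are prevented by the form of the free energy. Two questions remain.

*What is the exact exponent?* The worst amplification at time $\tau$ is $e^{\Theta(\kappa)}$ for large $\kappa$. We do not determine the constant in the exponent.

*What about the neural circuit?* The circuit in [1] reduces to GateFlow when its internal variables are infinitely fast. Our results concern this limit. They do not quantify the separation of time scales that the circuit needs.

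## Methods

### Why the Full Rate Survives

The matrix $\operatorname{diag}(s)^{-1}$ inverts the softmax Jacobian on tangent vectors. In this metric convexity is dissipative, so expansion can only come from the motion of the metric. We bound that motion by the dissipation of the Hofbauer–Sandholm function $D_{\rm KL}(x\|s(x))$ [4]. Rescaling a metric by the exponential of a scalar function is a classical device [11]. Here the appropriate function turns out to be the square root in Eq. (3).

### Constructing the Worst Case

One coordinate acts as a clock and makes the softmax oscillate at a frequency of order $\kappa$. We prescribe the Hessian transverse to this trajectory so that a perturbation rotates and gains a fixed factor per turn. The mechanism is in the spirit of the Markus–Yamabe example [12].

### Why GateFlow Is Different

Following the quadratic case [10], we use the Hessian of the objective as a metric. For Eq. (2), it is the Fisher information of the mixture. No action probability can decay faster than $e^{-t/\tau}$, which limits how fast this metric can grow.

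# Supplementary Information

After the background in Sec. 1, we state the general results in Sec. 2 and those for GateFlow in Sec. 3. Proofs are in Sec. 4. Throughout, $\tau=1$; the general case follows by replacing $t$ with $t/\tau$.

## 1 Background

Let $\mathcal T=\{v\in\mathbb R^n:\mathbf 1^\top v=0\}$, and let $e_i$ denote the vertices of $\Delta_n$. A continuously differentiable $F$ is *$L$-smooth on $\Delta_n$* if

$$|(\nabla F(x)-\nabla F(y))^\top v|\le L\|x-y\|\,\|v\|\qquad(x,y\in\Delta_n,\ v\in\mathcal T).$$

For convex $F$ of class $C^2$, this is equivalent to $0\le v^\top\nabla^2F\,v\le L\|v\|^2$ on $\mathcal T$.

For a positive probability vector $s$, put $G=\operatorname{diag}(s)-ss^\top$ and $|v|_s^2=\sum_i v_i^2/s_i$. For $v\in\mathcal T$ and $g\in\mathbb R^n$,

$$\|v\|\le\tfrac D2\|v\|_1\le\tfrac D2|v|_s,\qquad \sum_i\frac{v_i(Gg)_i}{s_i}=v^\top g,\qquad |Gg|_s^2=g^\top Gg.\tag{S1}$$

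The first inequality holds because $v$ is $\frac12\|v\|_1$ times a difference of two points of $\Delta_n$. The second is Cauchy–Schwarz. The identities follow from $(Gg)_i=s_i(g_i-s^\top g)$.

For $F$ of class $C^2$, write $Q=\varepsilon^{-1}\nabla^2F(x)$ and $s=s(x)$ along a trajectory. A *variation* $\delta(t)\in\mathcal T$ and its rescaling $\eta=e^t\delta$ solve

$$\dot\delta=-\delta-GQ\delta,\qquad \dot\eta=-GQ\eta.\tag{S2}$$

For a continuous positive definite matrix field $M$, let $d_M(x,y)$ be the infimum of the $M$-lengths of piecewise $C^1$ paths in $\Delta_n$ from $x$ to $y$. The flow transports the tangent vectors of a path by Eq. (S2). Hence a bound on the growth of all variations, in $M$ or in a norm, gives the same bound for the corresponding distance.

## 2 Contraction of Softmax Gradient Flows

**Theorem 1** (Contraction at every temperature). *Let $F$ be convex and $L$-smooth on $\Delta_n$ in any norm, and let $\varepsilon>0$. For any two trajectories of Eq. (1) in $\Delta_n$ and all $t\ge0$:*

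1. *with $M$ as in Eq. (3),*
$$d_M(x(t),y(t))\le e^{-t}d_M(x(0),y(0));$$
2. *in the given norm,*
$$\|x(t)-y(t)\|\le\big(e^\kappa+\tfrac12\sqrt{\kappa t}\big)e^{-t}\|x(0)-y(0)\|.$$

**Remark 1** (Monotone games). Item 1 does not require a potential. Replace $\nabla F$ by a $C^1$ map whose Jacobian $J$ satisfies $v^\top Jv\ge0$ and $|u^\top Jv|\le L\|u\|\|v\|$ on $\mathcal T$. Then item 1 holds with the exponent in Eq. (3) replaced by $\kappa\sqrt{2D_{\rm KL}(x\|s(x))}$.

To assess sharpness, define

$$\Lambda(\kappa,t):=\sup\ \frac{e^t\,\|x(t)-y(t)\|_2}{\|x(0)-y(0)\|_2}.$$

The supremum is over all $C^\infty$ functions $F:\mathbb R^5\to\mathbb R$ with $0\preceq\nabla^2F\preceq\kappa\varepsilon I$ and all pairs of distinct initial conditions in $\Delta_5$.

**Theorem 2** (Sharpness). *For all $\kappa,t>0$, we have $\Lambda(\kappa,t)>1$ and*

$$\tfrac12\sqrt{\kappa t}-\tfrac12\ \le\ \Lambda(\kappa,t)\ \le\ \tfrac12\sqrt{\kappa t}+e^\kappa.$$

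*Moreover, there is an absolute constant $c_0>0$ such that $\Lambda(\kappa,t)\ge\frac12e^{c_0\kappa}$ for all $\kappa>0$ and $t\ge1$.*

## 3 GateFlow Details

Under the bounds on the primitives, the objective in Eq. (2) is smooth near $\Delta_n$. Its Hessian $\mathcal I(w)$ satisfies $v^\top\mathcal I(w)v=\int p_v^2/p_w$, where $p_v=\sum_iv_i\pi^i$.

**Example 1** (Failure of Euclidean contraction). Take two actions, and three primitives that choose the first action with probabilities $\frac14,\frac12,\frac34$. Let $F(w)=D_{\rm KL}(p_w\|q)$ with $q(1)/q(2)=\frac{17}{11}16^\varepsilon$, and put $d=(-1,0,1)^\top$.

At $w^*=(1,2,4)^\top/7$, we have $p_{w^*}(1)=17/28$. Up to a multiple of $\mathbf 1$, the gradient is

$$\tfrac14\,d\,\ln\frac{p_{w^*}(1)\,q(2)}{p_{w^*}(2)\,q(1)}=-\varepsilon(\ln2)\,d.$$

Thus $s(w^*)=w^*$. At this point, $\mathcal I=\frac{49}{187}dd^\top$ as a form on $\mathcal T$, and $Gd=(-10,-6,16)^\top/49$. For $v=(2,-3,1)^\top$,

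$$\frac{v^\top(-I-\varepsilon^{-1}G\mathcal I)v}{\|v\|_2^2}=-1+\frac1{187\varepsilon}.$$

Consider the trajectory from $w^*+\rho v$. As $\rho\to0$, the initial logarithmic derivative of $\|w(t)-w^*\|_2$ tends to this number. It always exceeds $-1$, and it is positive for $\varepsilon<1/187$.

For the positive results, define

$$P(w)=\mathcal I(w)+2\varepsilon I,\qquad d_{\rm H}(w,w')=\|\sqrt{p_w}-\sqrt{p_{w'}}\|_{L^2}.$$

Put $R(t)=\min\{e^{t/2},\,e\sqrt{1+1/\pi_{\min}}\}$ if $\mathcal U$ is finite, and $R(t)=e^{t/2}$ otherwise.

**Theorem 3** (Contraction of GateFlow). *For every $\varepsilon>0$ and $c\in\mathbb R^n$, any two GateFlow trajectories in $\Delta_n$ satisfy, for all $t\ge0$:*

1. $d_P(w(t),w'(t))\le e^{-t/2}\,d_P(w(0),w'(0))$;
2. $\int\sqrt{p_{w(t)}p_{w^*}}\ge\sqrt{1-e^{-t}}$;
3. $d_{\rm H}(w(t),w'(t))\le\frac\pi2R(t)e^{-t}\,d_{\rm H}(w(0),w'(0))$;
4. $\|w(t)-w'(t)\|\le\big(1+\frac12R(t)\sqrt{\kappa t}\big)e^{-t}\|w(0)-w'(0)\|$.

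*For each $\varepsilon$ and $t$, item 2 is the best bound valid for all primitives and costs. Item 3 is optimal up to an absolute constant, already with two actions, for each $\pi_{\min}\le\frac14$.*

**Corollary 1.** *For GateFlow:*

1. *item 1 of Theorem 3 holds for any continuous time-varying cost $c(t)$. If $c$ is $T$-periodic, there is a unique $T$-periodic solution in $\Delta_n$, and it attracts every trajectory at rate $\frac12$;*
2. *with $\kappa$ computed in the Euclidean norm and $0<\beta\le2/(2+\kappa)$, the Euler map $w\mapsto(1-\beta)w+\beta s(w)$ contracts $d_P$ by the factor $\sqrt{1-\beta}$.*

## 4 Proving the Statements

We begin with three estimates along a trajectory. The second, with $z=x$, is the dissipation identity underlying [4].

**Lemma 1.** *Let $F$ be $C^2$, convex and $L$-smooth. Put $a=\dot x^\top Q\dot x$ and $\omega=\max_i|\frac d{dt}\ln s_i|$. Then:*

1. *$\omega\le\sqrt{2\kappa a}$;*
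2. *if a positive probability vector $z(t)$ solves $\dot z=s-z$, then*
$$\tfrac d{dt}D_{\rm KL}(z\|s)=-D_{\rm KL}(z\|s)-D_{\rm KL}(s\|z)-\dot z^\top Q\dot x;$$
3. *if $\eta$ solves Eq. (S2), $\zeta\in\mathcal T$ is constant and $\xi=\eta-\zeta$, then*
$$\tfrac d{dt}|\xi|_s^2\le\omega|\xi|_s^2+\tfrac12\zeta^\top Q\zeta.$$

*Proof.* Differentiating the softmax gives

$$\tfrac d{dt}\ln s_i=-(e_i-s)^\top Q\dot x.\tag{S3}$$

Every difference $v$ of two points of $\Delta_n$ satisfies $v^\top Qv\le LD^2/\varepsilon=2\kappa$. Item 1 follows by Cauchy–Schwarz for the form $Q$ on $\mathcal T$.

The derivative in item 2 equals $\sum_i(s_i-z_i)\ln(z_i/s_i)-\sum_iz_i\frac d{dt}\ln s_i$. The first sum gives the two divergences. By Eq. (S3), the remaining term is $(z-s)^\top Q\dot x=-\dot z^\top Q\dot x$.

For item 3, Eqs. (S1) and (S2) give $\frac d{dt}|\xi|_s^2\le\omega|\xi|_s^2-2\xi^\top Q(\xi+\zeta)$. Finally,

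$$-2\xi^\top Q(\xi+\zeta)=\tfrac12\zeta^\top Q\zeta-2(\xi+\tfrac12\zeta)^\top Q(\xi+\tfrac12\zeta)\le\tfrac12\zeta^\top Q\zeta.\qquad\square$$

### Proof of Theorem 1

Assume first that $F$ is $C^2$.

*Item 1.* Let $\Gamma=D_{\rm KL}(x\|s(x))$. Along a nonstationary trajectory, $\Gamma>0$ by uniqueness of solutions, and $x(t)$ has positive entries for $t>0$. Lemma 1(2) with $z=x$ gives

$$\dot\Gamma\le-\Gamma-a\le-2\sqrt{\Gamma a}.$$

Therefore $\frac d{dt}\sqrt{2\kappa\Gamma}\le-\sqrt{2\kappa a}\le-\omega$. This also holds at the equilibrium, where all terms vanish. By Lemma 1(3) with $\zeta=0$, the quantity

$$e^{\sqrt{2\kappa\Gamma}}|\eta|_s^2=e^{2t}\delta^\top M(x)\delta$$

is nonincreasing. This proves item 1.

*Item 2.* The initial value of $\Gamma$ cannot be bounded in terms of $\kappa$, so we use an auxiliary curve. Set $v=\dot x(0)$ and $z=x+e^{-t}v$. Then $\dot z=s-z$ and $z(0)=s(x(0))$. Thus $z(t)$ is a positive probability vector, and $D_{\rm KL}(z\|s)$ vanishes at $t=0$. Since $\dot z=\dot x-e^{-t}v$ and $v^\top Qv\le2\kappa$, Lemma 1(2) gives

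$$\tfrac d{dt}\big(e^tD_{\rm KL}(z\|s)\big)\le-e^ta+v^\top Q\dot x\le-\tfrac12e^ta+\kappa e^{-t}.$$

Integrating yields $\int_0^\infty e^ta\,dt\le2\kappa$. By Lemma 1(1) and Cauchy–Schwarz,

$$\int_r^\infty\omega\,dt\le2\kappa e^{-r/2}\qquad(r\ge0).$$

Now apply Lemma 1(3) with $\zeta=\eta(0)\neq0$, so that $\xi(0)=0$. Grönwall's inequality and Eq. (S1) give

$$\frac{\|\xi(t)\|^2}{\|\zeta\|^2}\le\frac{D^2}4\cdot\frac L{2\varepsilon}\int_0^t\exp(2\kappa e^{-r/2})\,dr\le\frac{\kappa t}4+\sum_{k\ge1}\frac{2^{k-1}\kappa^{k+1}}{k\cdot k!}.$$

Because $2^{k-1}(k+1)/k\le2^{k+1}-2$, the series is at most

$$\sum_{k\ge1}\frac{(2^{k+1}-2)\kappa^{k+1}}{(k+1)!}=(e^\kappa-1)^2.$$

Hence $\|\eta(t)\|\le\|\zeta\|+\|\xi(t)\|\le(e^\kappa+\frac12\sqrt{\kappa t})\|\eta(0)\|$, which proves item 2.

*Removing the $C^2$ assumption.* Let $Z$ have a smooth density with compact support in the relative interior of $\Delta_n$. For $k\ge2$, put $F_k(x)=\mathbb E\,F((1-\frac1k)x+\frac1kZ)$. These functions are smooth near $\Delta_n$ in its affine hull, and convex and $L$-smooth on $\Delta_n$. Their tangential gradients converge uniformly to that of $F$.

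Only tangential gradients enter $s$. Thus the flows converge uniformly on bounded time intervals, and the metrics in Eq. (3) converge uniformly. All these metrics are bounded below by $I$, so their distances converge uniformly too. Both inequalities pass to the limit. $\square$

### Proof of Remark 1

Take $Q=J/\varepsilon$. Eq. (S3), Lemma 1(2), and Lemma 1(3) with $\zeta=0$ do not use the symmetry of $Q$. By Eqs. (S1) and (S3) and Pinsker's inequality,

$$\omega\le\kappa\|\dot x\|_1\le\kappa\sqrt{2D_{\rm KL}(s\|x)}.$$

Also, $\dot\Gamma\le-\Gamma-D_{\rm KL}(s\|x)\le-2\sqrt{\Gamma D_{\rm KL}(s\|x)}$. Hence $\frac d{dt}\kappa\sqrt{2\Gamma}\le-\omega$, and we conclude as in item 1. $\square$

### Proof of Theorem 2

The upper bound is Theorem 1. For the lower bounds, rescale $F$ so that $\varepsilon=1$. Label the coordinates $x_0,x_{1+},x_{1-},x_{2+},x_{2-}$, and put $u_j=(x_{j+}-x_{j-})/\sqrt2$.

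Call $F_0$ a *base objective* if it is smooth, satisfies $0\preceq\nabla^2F_0\preceq\kappa I$, and depends only on $x_0$ and the two sums $x_{j+}+x_{j-}$. Let $\bar s(x)$ have zeroth entry $0$, with its other entries given by the softmax of $-\nabla F_0(x)$ over the four paired coordinates. Let $\bar x$ solve $\dot x=-x+\bar s(x)$ from $e_0$. Then $\bar x_0(t)=e^{-t}$. Define

$$\Sigma(t)=\operatorname{diag}\big(\bar s_{1+}(\bar x(t)),\,\bar s_{2+}(\bar x(t))\big).$$

**Lemma 2** (Prescribing the transverse Hessian). *Fix a base objective. Let $B(t)$, $t\in[0,T]$, be a piecewise continuous symmetric $2\times2$ matrix with $0\preceq B\preceq\kappa I$. Every solution of $\dot\eta=-\Sigma B\eta$ satisfies*

$$\|\eta(T)\|_2\le\Lambda(\kappa,T)\|\eta(0)\|_2.$$

*Proof.* Solutions depend continuously on $B$ in $L^1$. After mollifying $B$ and mixing it slightly with $\kappa I$, we may assume $B(t)=\hat B(e^{-t})$, where $\hat B$ is smooth on $\mathbb R$, uniformly positive definite, and at most $\kappa I$. Define

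$$h(x_0,v)=\sqrt{1+v^\top\hat B(x_0)v}-1,\qquad h_\rho(x)=\rho^2h(x_0,u/\rho).$$

Direct differentiation gives $0\preceq\nabla_v^2h\preceq\hat B$. For bounded $x_0$, the functions $h,\partial_{x_0}h,\partial_{x_0}^2h$ are $O(1+\|v\|_2)$, while $\nabla_vh$ and $\partial_{x_0}\nabla_vh$ are bounded. Therefore, on bounded sets, $h_\rho$ and its derivatives up to order two are $O(\rho)$, except for $\nabla_u^2h_\rho$, which lies between $0$ and $\kappa I$.

Choose a smooth compactly supported $\chi:\mathbb R^5\to[0,1]$ equal to one near $\Delta_5$. For $\mu\in(0,1)$ and $K>0$, set

$$F=(1-\mu)(F_0+\chi h_\rho)+\tfrac14\mu\kappa\|x\|_2^2+Kx_0.$$

The matrices $\nabla^2F_0$ and $\chi\nabla_u^2h_\rho$ act on orthogonal subspaces. Thus, uniformly on $\mathbb R^5$, the spectrum of $\nabla^2F$ lies within $O(\rho)$ of $[\mu\kappa/2,\ \kappa-\mu\kappa/2]$. For small $\rho$, the function $F$ is admissible in the definition of $\Lambda$.

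On $\{u=0\}$, we have $\nabla h_\rho=0$, and the only nonzero block of $\nabla^2h_\rho$ is $\nabla^2_uh_\rho=\hat B(x_0)$. Hence the trajectory from $e_0$ stays in $\{u=0\}$ and does not depend on $\rho$. Along it, $s_{j+}=s_{j-}$, so $s$ is orthogonal to the $u$-plane. Eq. (S2) therefore preserves this plane, and there it reads

$$\dot\eta=-\operatorname{diag}(s_{1+},s_{2+})\big((1-\mu)\hat B(x_0)+\tfrac12\mu\kappa I\big)\eta.$$

The derivative of the time-$T$ flow map, restricted to $\mathcal T$, has norm at most $e^{-T}\Lambda(\kappa,T)$ in the relative interior of $\Delta_5$. By continuity the same holds at $e_0$. So solutions of the last equation obey the asserted bound.

Finally, let $\mu\to0$ and $K\to\infty$. Then $s\to\bar s$ uniformly on $\Delta_5\cap\{u=0\}$, and the trajectory converges uniformly to $\bar x$ on $[0,T]$. The coefficient matrix converges uniformly to $-\Sigma B$, and the bound passes to the limit. $\square$

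*The square-root term.* Take $F_0=K'(x_{2+}+x_{2-})$ and let $K'\to\infty$. By continuity, Lemma 2 holds with $\Sigma=\operatorname{diag}(\frac12,0)$. Define $\eta=(\eta_1,1)^\top$ by

$$\dot\eta_1=\tfrac\kappa4(\|\eta\|_2-\eta_1),\qquad\eta_1(0)=0.$$

Let $B$ be $\kappa$ times the orthogonal projection onto the line spanned by $\eta/\|\eta\|_2-(1,0)^\top$. Then $(B\eta)_1=-\frac\kappa2(\|\eta\|_2-\eta_1)$, so $\dot\eta=-\Sigma B\eta$.

For $t>0$ we have $\eta_1>0$, which gives $\Lambda>1$. Moreover,

$$\dot\eta_1=\frac{\kappa}{4(\|\eta\|_2+\eta_1)}\ge\frac\kappa{4(1+2\eta_1)}.$$

Thus $\eta_1^2+\eta_1\ge\kappa t/4$, and $\Lambda\ge\eta_1\ge\frac12\sqrt{\kappa t}-\frac12$.

*The exponential term: an oscillating base trajectory.* Below, $C_1,\dots,C_4$ are positive absolute constants. For $N\ge1$, put

$$\alpha(t)=\tfrac12\sin2Nt,\qquad \bar y(t)=\frac{\sin2Nt-2N\cos2Nt+2Ne^{-t}}{2(1+4N^2)}.$$

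Then $\dot{\bar y}=-\bar y+\alpha$, $\bar y(0)=0$, and $|\bar y|\le1/N$ for $t\ge0$.

On $[-1,2]$, the $k$-th derivative of $-\operatorname{artanh}\alpha-N\bar y$ is $O(N^k)$ for $k=0,1,2$. Substituting $t=-\ln x_0$ and multiplying by a fixed cutoff gives a smooth $\gamma:\mathbb R\to\mathbb R$ with

$$\gamma(e^{-t})=-\operatorname{artanh}\alpha(t)-N\bar y(t)\quad(0\le t\le1),\qquad|\gamma^{(k)}|\le C_1N^k\quad(k=0,1,2).$$

Fix a bounded smooth $\psi$ with $\psi(r)=r$ on $[-1,1]$, $|\psi'|\le1$ and $|\psi''|\le1/(2C_1)$. With $C_2=2C_1^2+C_1\sup|\psi|$, define

$$f(x_0,y)=\tfrac12C_2Nx_0^2+\tfrac12Ny^2+N^{-1}\gamma(x_0)\psi(Ny).$$

Its second derivatives satisfy

$$\tfrac12N\le f_{yy}\le\tfrac32N,\qquad|f_{x_0y}|\le C_1N,\qquad2C_1^2N\le f_{x_0x_0}\le2C_2N.$$

Hence $f$ is convex. Set $F_0(x)=f(x_0,y)$ with $y=x_{2+}+x_{2-}-x_{1+}-x_{1-}$. Then $0\preceq\nabla^2F_0\preceq C_3NI$.

For this objective, $\bar s_{1\pm}=\frac14(1+\tanh f_y)$ and $\bar s_{2\pm}=\frac14(1-\tanh f_y)$. The base trajectory therefore satisfies $\dot y=-y-\tanh f_y(e^{-t},y)$. By construction, $f_y(e^{-t},\bar y(t))=-\operatorname{artanh}\alpha(t)$ on $[0,1]$. Uniqueness gives $y=\bar y$ there, and so

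$$\Sigma=\tfrac14\operatorname{diag}(1-\alpha,1+\alpha)\qquad(0\le t\le1).$$

*The exponential term: a growing variation.* On $[0,1]$, define

$$\lambda=\tfrac25\sin^22Nt-\tfrac1{10},\qquad r(t)=\exp\Big(N\int_0^t\lambda\Big),\qquad \eta=r\,(\cos Nt,\sin Nt)^\top,$$

and put $b=-\Sigma^{-1}\dot\eta$. Since $1+\alpha\cos2Nt\in[\frac34,\frac54]$,

$$b^\top\eta=\frac{4Nr^2}{1-\alpha^2}\Big(\tfrac12\sin^22Nt-\lambda(1+\alpha\cos2Nt)\Big)\ge\tfrac3{10}Nr^2.$$

Also, $\|b\|_2^2\le64(1+\lambda^2)N^2r^2\le70N^2r^2$. Thus $B=bb^\top/(b^\top\eta)$ satisfies $0\preceq B\preceq240NI$ and $\dot\eta=-\Sigma B\eta$. For $t>1$, take $B=0$, so that $\eta$ remains constant.

Let $C_4=\max\{C_3,240\}$. If $\kappa\ge C_4$, choose $N=\kappa/C_4$. For every $t\ge1$, Lemma 2 gives

$$\Lambda(\kappa,t)\ge r(1)=\exp\Big(\frac N{10}-\frac{\sin4N}{20}\Big)\ge e^{N/20}.$$

Take $c_0=1/(20C_4)$. For $\kappa<C_4$, the claimed bound follows from $\Lambda>1$. $\square$

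### Proof of Theorem 3

For a variation $\delta$, put

$$E=\delta^\top\mathcal I(w)\delta,\qquad b=\varepsilon^{-1}G\mathcal I\delta,\qquad g=\frac{p_{\dot w}}{p_w}=\frac{p_s}{p_w}-1\ge-1.$$

Then $\dot\delta=-\delta-b$, and Eq. (S1) gives $\delta^\top\mathcal Ib=\varepsilon|b|_s^2$. Differentiating $E=\int p_\delta^2/p_w$ yields

$$\dot E=-2E-2\varepsilon|b|_s^2-\int g\,\frac{p_\delta^2}{p_w}.\tag{S4}$$

*Item 1.* Since $g\ge-1$, we have $\dot E\le-E-2\varepsilon|b|_s^2$. By Eq. (S1) in the Euclidean norm,

$$\tfrac d{dt}\|\delta\|_2^2\le-\|\delta\|_2^2+\|b\|_2^2\le-\|\delta\|_2^2+\tfrac12|b|_s^2.$$

Together these give $\frac d{dt}\delta^\top P\delta\le-\delta^\top P\delta$.

*Item 2.* The flow is autonomous, so $\dot w$ is itself a variation. For this variation, $E$ equals $A:=\int g^2p_w$, and Eq. (S4) gives

$$\dot A\le-A-\int g^2(1+g)p_w=-A-\int g^2p_s.$$

Since $\int gp_w=0$, we have $\int gp_s=A$. Jensen's inequality for the density $p_s$ then gives $\dot A\le-A-A^2$. While $A>0$, this says $\frac d{dt}(1+1/A)\ge1+1/A$. If $A$ reaches zero, it stays there. In both cases,

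$$A(t)\le\frac1{e^t-1}\qquad(t>0).\tag{S5}$$

The curve $\sqrt{p_{w(t)}}$ moves on the unit sphere of $L^2$ with speed $\frac12\sqrt A$, and it converges to $\sqrt{p_{w^*}}$ by item 1. Its angle to the limit is therefore at most

$$\frac12\int_t^\infty\frac{dr}{\sqrt{e^r-1}}=\arcsin(e^{-t/2}).$$

Taking cosines proves item 2.

*An estimate at the full rate.* If $\mathcal U$ is finite, write $m=\pi_{\min}$. Then $mg^2\le A$ pointwise, so Eq. (S5) gives

$$-g\le\nu(t):=\min\{1,\ (m(e^t-1))^{-1/2}\}.$$

Splitting the integral at $t=\ln(1+1/m)$,

$$\int_0^\infty\nu=\ln(1+1/m)+\frac{2\arctan\sqrt m}{\sqrt m}\le\ln(1+1/m)+2.$$

For other action spaces, take $\nu=1$. In both cases $\exp(\int_0^t\nu)\le R(t)^2$.

For an arbitrary variation, $\dot\eta=-e^tb$. By Eq. (S4), the function $Y=e^{2t}E+2\varepsilon\int_0^t|\dot\eta|_s^2$ satisfies $\dot Y\le\nu Y$. Hence

$$e^{2t}E(t)+2\varepsilon\int_0^t|\dot\eta|_s^2\le R(t)^2E(0).\tag{S6}$$

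*Item 3.* Join the initial weights by $w_\theta=w(0)\cos^2\theta+w'(0)\sin^2\theta$, for $\theta\in[0,\pi/2]$. Write $p,p'$ for the two initial policies. Cauchy–Schwarz gives $(\sqrt p+\sqrt{p'})\sin\theta\cos\theta\le\sqrt{p_{w_\theta}}$. Therefore

$$\big|\partial_\theta\sqrt{p_{w_\theta}}\big|=\frac{|p'-p|\sin\theta\cos\theta}{\sqrt{p_{w_\theta}}}\le|\sqrt{p'}-\sqrt p|.$$

The path $\theta\mapsto\sqrt{p_{w_\theta}}$ thus has $L^2$-length at most $\frac\pi2d_{\rm H}(w(0),w'(0))$. Its speed is $\frac12\sqrt E$, where $E$ is evaluated on the tangent vector $\partial_\theta w_\theta$. By Eq. (S6), the flow multiplies this speed by at most $R(t)e^{-t}$. The transported length bounds the distance between the endpoints, which proves item 3.

*Item 4.* Use Eqs. (S1) and (S6), Cauchy–Schwarz in time, and $E(0)\le L\|\eta(0)\|^2$:

$$\|\eta(t)-\eta(0)\|\le\frac D2\Big(t\int_0^t|\dot\eta|_s^2\Big)^{1/2}\le\tfrac12R(t)\sqrt{\kappa t}\,\|\eta(0)\|.$$

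The triangle inequality gives item 4.

*Optimality.* Take $\pi^1=(1-m,m)$ and $\pi^2=(m,1-m)$ with $m\le\frac14$, and let $c=(K,0)^\top$. As $K\to\infty$, we have $s\to e_2$ uniformly and $w^*\to e_2$. The trajectory from $e_1$ tends to $(e^{-t},1-e^{-t})$. In this limit, the first action has probability $m+(1-2m)e^{-t}$, compared with $m$ at the optimum. Since $d_{\rm H}\le\sqrt2$,

$$\frac{d_{\rm H}(w(t),w^*)}{d_{\rm H}(w(0),w^*)}\ge\frac{e^{-t}}{4\sqrt2\,\sqrt{m+e^{-t}}}\ge\tfrac18\min\{e^{t/2},m^{-1/2}\}\,e^{-t}.$$

This matches item 3 up to an absolute constant. Letting also $m\to0$, the integral in item 2 tends to $\sqrt{1-e^{-t}}$. $\square$

### Proof of Corollary 1

The metric $P$ does not depend on $c$, and Eq. (S4) remains valid when $c$ varies in time. So item 1 of Theorem 3 persists. For periodic $c$, the period map is a strict contraction of the complete space $(\Delta_n,d_P)$. Its unique fixed point gives the periodic solution, and item 1 gives the rate of attraction.

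For the Euler map, write $w^+=(1-\beta)w+\beta s$ and $\delta^+=(1-\beta)\delta-\beta b$. Since $p_{w^+}\ge(1-\beta)p_w$, we have $\mathcal I(w^+)\preceq\mathcal I(w)/(1-\beta)$. Using $b^\top\mathcal Ib\le\frac L2|b|_s^2$,

$$(\delta^+)^\top\mathcal I(w^+)\delta^+\le(1-\beta)E-2\beta\varepsilon|b|_s^2+\frac{\beta^2L}{2(1-\beta)}|b|_s^2.$$

By convexity of the squared norm,

$$2\varepsilon\|\delta^+\|_2^2\le2\varepsilon(1-\beta)\|\delta\|_2^2+\beta\varepsilon|b|_s^2.$$

In the sum of these inequalities, the coefficient of $|b|_s^2$ is nonpositive when $\beta\le2/(2+\kappa)$. Hence $(\delta^+)^\top P(w^+)\delta^+\le(1-\beta)\,\delta^\top P(w)\delta$, which gives the stated factor for $d_P$. $\square$
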